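\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\x{\mathbf{x}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The exact global minimum of a polynomial with few terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghasemi, Lasserre and Marshall [Comput. Optim. Appl. 57 (2014), pp. 387--402] use geometric programming to bound a sparse polynomial of degree $\le 2d$ from below on the ball $\{\x\in\R^n:\sum x_i^{2d}\le M\}$, for large $n$ and $d$. We show that if the number of monomials other than $1,x_1^{2d},\dots,x_n^{2d}$ is fixed, then the minimum itself can be computed to $L$ binary digits in time polynomial in $n$, $\log d$, $L$ and the bit length of the data. In the arithmetic model we prove an exact and more general result. Fix $k$ and $s$, and consider a polynomial program on the positive orthant with $s$ constraints and $n+k$ monomials whose exponents span $\R^n$. Its feasibility and boundedness can be decided, and its value can be compared with a rational number and approximated within $\eps$, with a number of operations polynomial in $n$, $\log d$, $\log\log H$ and $\log\log(1/\eps)$, where $H$ is the height of the data. No genericity is assumed. The same bound holds for counting and approximating the nondegenerate positive solutions of $n$ equations with $n+k$ monomials, which gives an algorithmic form of Khovanskii's theorem.
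\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial of degree at most $2d$ in $n$ variables. There are three general ways to obtain information on its infimum over $\R^n$ or over a ball:
\begin{itemize}
\item algorithms of real algebraic geometry give the exact value, with $d^{O(n)}$ operations \cite{BPR};
\item semidefinite programming gives lower bounds, using matrices of order $\binom{n+d}{d}$ or more \cite{Las};
\item geometric programming gives lower bounds, using a program whose number of unknowns depends only on $n$ and on the number of terms of $f$ \cite{GM,GLM}. See \cite{CS,IdW} for later developments.
\end{itemize}
Ghasemi, Lasserre and Marshall \cite{GLM} developed the third approach for polynomials with many variables, large degree, and few terms besides the pure powers $x_i^{2d}$. The price is exactness. Their bound can be far from the minimum with only two such terms (Example \ref{gap}). One would like to know whether this price has to be paid.

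The theory of fewnomials suggests that it does not. By Khovanskii's theorem \cite{Kho}, the number of nondegenerate positive solutions of a square system is bounded in terms of its number of monomials. For $n+k$ monomials and fixed $k$, the bound is polynomial in $n$ \cite{BS}. Rojas and Ye \cite{RY} asked when the solutions can also be \emph{found} in time polylogarithmic in the degree. In one variable this can be done with polynomially many arithmetic operations \cite{RY,Sag}. In several variables the known worst-case results concern $n+2$ monomials \cite{BRS,PRT,Roj}, where the discriminant is a binomial. In particular, P\'ebay, Rojas and Thompson \cite{PRT} optimize $n$-variate $(n+2)$-nomials in polynomially many operations, whereas $n+n^\delta$ terms give an NP-hard problem for each $\delta>0$ \cite{BRS,PRT}. To our knowledge no polynomial bound was known for $n+3$ terms, even for $n=2$.

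{\bf Contribution.} We obtain a polynomial bound for $n+k$ terms, for every fixed $k$, with $n$ part of the input and with any fixed number of constraints (Theorem \ref{main}). We do the same for solving square systems (Theorem \ref{systems}). The algorithms are deterministic, and they are correct for all rational inputs. As in \cite{PRT,RY,Sag}, the cost is the number of arithmetic operations. For the problem of \cite{GLM} we also give a second algorithm, which approximates the minimum to any number of digits in polynomial time on a Turing machine (Corollary \ref{ballbits}).

\section{Main result}

\subsection*{Notation and definitions}

We write $\x=(x_1,\dots,x_n)$, and $|\cdot|$ denotes the maximum norm. Given finitely many polynomials, let $\alpha_1,\dots,\alpha_N$ be the nonzero exponent vectors that occur in at least one of them. The \emph{corank} of the family is
\[
k=N-\operatorname{rank}(\alpha_1,\dots,\alpha_N).
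\]
Let $b_1,\dots,b_k\in\Z^N$ be a basis of the space of linear relations among the $\alpha_i$. It can be computed in polynomial time. Taking logarithms, one sees that the substitution $u_i=\x^{\alpha_i}$ maps $\R^n_{>0}$ onto the manifold
\begin{equation}\label{T}
T=\{u\in\R^N_{>0}: u^{b_1}=\dots=u^{b_k}=1\}.
\end{equation}
It turns each polynomial of the family into an affine function of $u$.

An \emph{operation} is an addition, subtraction, multiplication, division or comparison of two numbers, or a step of a Turing machine. Rounding to an integer is not allowed. Exponents are given in binary. Rational data have \emph{size at most $\sigma$}, where $\sigma\ge2$, if
\begin{itemize}
\item there are at most $\sigma$ variables, polynomials and terms;
\item the exponents are at most $2^\sigma$;
\item all numerators and denominators are at most $2^{2^\sigma}$ in absolute value.
\end{itemize}
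Such a $\sigma$ is supplied with the input. The bit length of the input is always a valid choice.

We use two known results, in the following special cases.

\begin{proposition}[{\cite[Theorem 14.16]{BPR}}]\label{QE}
Fix $c$. Consider a first-order formula over $\R$ with at most $c$ blocks of quantifiers and $v$ variables in all, whose polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $\tau$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree at most $\Delta^{v^{O(1)}}$ and integer coefficients of at most $\tau\Delta^{v^{O(1)}}$ bits. If $v\ge2$ is also fixed, a Turing machine finds such a formula in time polynomial in $\Delta$, $\tau$ and the length of the given formula.
\end{proposition}

\begin{proposition}[Renegar \cite{Ren}]\label{renegar}
Fix $r$. Let $Z\subset\R^r$ be a finite set, defined by at most $\sigma$ polynomial equations and inequations of degree at most $\sigma$ with arbitrary real coefficients, and let $0<\eps<R$. With $\sigma^{O(1)}\log\log(3+R/\eps)$ operations one can compute a finite set that comes within $\eps$ of every point of $Z$ of norm at most $R$.
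\end{proposition}

\subsection*{Problem statement}

For $f_0,\dots,f_s\in\Q[\x]$, consider
\begin{equation}\label{P}
\rho=\inf\{f_0(\x):\x\in\R^n_{>0},\ f_j(\x)\diamond_j0,\ j=1,\dots,s\},
\end{equation}
where each $\diamond_j$ is one of $=$, $\ge$, $>$. The input also contains rational numbers $t$ and $\eps\in(0,1)$. To \emph{determine} $\rho$ means to decide whether $\rho$ is $+\infty$, $-\infty$ or finite and, in the last case, to compute the sign of $\rho-t$ and a rational number within $\eps$ of $\rho$.

\subsection*{Main result}

\begin{thm}\label{main}
Fix $k$ and $s$. If the data of \eqref{P} have size at most $\sigma$, and $f_0,\dots,f_s$ have corank at most $k$, then $\rho$ can be determined with $\sigma^{O(1)}$ operations.
\end{thm}

\begin{thm}\label{systems}
Fix $k$. Let $f_1,\dots,f_n\in\Q[\x]$ involve at most $n+k$ nonconstant monomials altogether, and let these polynomials and $\eps>0$ have size at most $\sigma$. With $\sigma^{O(1)}$ operations one can count the solutions of $f_1=\dots=f_n=0$ in $\R^n_{>0}$ at which the Jacobian is nonsingular, and approximate each of them within $\eps$.
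\end{thm}

The proofs are deferred to \S\ref{proofs}. They follow Khovanskii's recursion along curves \cite{Kho}, in the Gale dual form of Bihan and Sottile \cite{BS}. Bates and Sottile \cite{BaS} turned this recursion into a numerical method that traces the curves.

The obstacle to a worst-case bound is that the curves may be doubly exponentially close to singular ones. We therefore do not trace them. We cut them at additional points, defined by a third derivative. On each remaining arc, the basin of Newton's method is controlled by the distance to the ends of the arc, and a binary search reaches it in polynomially many steps.

\section{Comparison with other results}

\subsection*{Comparison with the bound of Ghasemi, Lasserre and Marshall}

For $f$ of degree at most $2d$ and $M>0$, put
\[
f_*=\inf_{\R^n}f,\qquad f_{*,M}=\min\Big\{f(\x):\sum x_i^{2d}\le M\Big\}.
\]
As in \cite{GLM}, let $\Omega(f)$ be the set of exponents of the monomials of $f$ other than $1,x_1^{2d},\dots,x_n^{2d}$, and let $f_{{\rm gp}}\le f_*$ and $f_{{\rm gp},M}\le f_{*,M}$ be the geometric programming bounds. One has $f_{{\rm gp}}=f_*$ if $\Omega(f)$ has one element \cite[Corollary 3.4]{GM}.

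\begin{exm}\label{gap}
Let $d\ge3$ and $f=x^{2d}+(d-1)(x^{2d-2}-x^{2d-4})$. Since $z^{d-2}(1-z)\le1/(d-1)$ on $[0,1]$, we have $f_{*,1}\ge-1$. The program of \cite{GLM} does not involve the square term $(d-1)x^{2d-2}$. So $f_{{\rm gp},1}$ is also a lower bound for $x^{2d}-(d-1)x^{2d-4}$ on $[-1,1]$, and $f_{{\rm gp},1}\le2-d$.
\end{exm}

\begin{cor}\label{ball}
Fix $m$. If $\Omega(f)$ has at most $m$ elements, then $f_{*,M}$ and $f_*$ can be determined with $\sigma^{O(1)}$ operations.
\end{cor}

\begin{proof}
Changing the signs of variables affects only the terms indexed by $\Omega(f)$. It produces at most $2^m$ polynomials, which can be listed by linear algebra modulo $2$. Apply Theorem \ref{main} to each of them, with the constraint $M-\sum x_i^{2d}>0$ or with no constraint. The corank is at most $m$. By continuity, the least of the values is $f_{*,M}$, respectively $f_*$.
\end{proof}

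\subsection*{Comparison with algorithms for fewnomials}

The optimization algorithm of \cite{PRT} corresponds to $k=1$, $s=0$ in Theorem \ref{main}. It also accepts real coefficients and exponents, which ours does not. For fixed $n$ and $n+2$ monomials, real feasibility \cite{BRS} and root counting \cite{Roj} take polynomial time on a Turing machine. For recent work on deciding nonnegativity through discriminants, see \cite{FFT}. Theorem \ref{main} gives the following for real feasibility.

\begin{cor}\label{feas}
Fix $k$. Each of the following tasks takes $\sigma^{O(1)}$ operations.
\begin{enumerate}
\item Given $f$ of corank at most $k$, determine $f_*$ and decide whether $f$ has a zero in $\R^n$.
\item Given a system of polynomial equations and inequalities with at most $k$ terms in all, decide whether it has a solution in $\R^n$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Call a nonconstant term \emph{bad} if it is not a square in $\R[\x]$. At most $k$ of the $\alpha_i$ fail to be vertices of the convex hull of $0,\alpha_1,\dots,\alpha_N$. So if there are more than $k$ bad terms, one of them lies at a vertex. This term is negative, unbounded and dominant along a suitable curve $x_i=\pm z^{w_i}$, $z\to\infty$, and so $f_*=-\infty$. Otherwise sign changes produce at most $2^k$ polynomials, and we proceed as in Corollary \ref{ball}.

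For the second question we may assume that $f(0)>0$. We must then decide whether $f(\x)\le0$ for some $\x$, and we may again assume that there are at most $k$ bad terms. Given such an $\x$, keep the variables that occur in the bad terms not vanishing at $\x$, and set the others to zero. This does not increase $f$, and the variables kept are nonzero. It therefore suffices to apply Theorem \ref{main} to at most $2^k$ coordinate subspaces, with at most $2^k$ sign patterns on each. Deleting terms does not increase the corank.

(2) Argue in the same way, using all terms in place of the bad ones.
\end{proof}

\begin{rem} \

(1) As recalled in the introduction, \eqref{P} is NP-hard when $k$ is not bounded. It is also NP-hard when $k=1$ and $s$ is not bounded. Indeed, $\log_2x\ge x-1$ on $[1,2]$, with equality only at the ends. So, for even $n$, the conditions $1\le x_i\le2$, $\sum x_i=3n/2$, $\prod x_i=2^{n/2}$ say that half of the $x_i$ equal $1$ and the others equal $2$. One more linear equation encodes the subset sum problem for subsets of cardinality $n/2$.

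(2) The numbers in our algorithms may have exponentially many digits. We do not claim that the exact decision problems above lie in P. By \cite{ABKM}, our results place them in $\mathrm{P}^{\mathrm{PosSLP}}$. That is, they reduce in polynomial time to finding the sign of an integer given by an arithmetic circuit.

(3) The exponents in our bounds depend on $k$ and $s$. We have not tried to make them small, and the algorithms have not been implemented.
\end{rem}

\section{Computations in the Turing model}

For approximation on a bounded set, numbers with polynomially many digits suffice. This section does not use Theorem \ref{main}.

\begin{thm}\label{bits}
Fix $k$. Let $h\in\Q[\x]$ be a nonconstant form with positive coefficients, let $f\in\Q[\x]$ with $\deg f\le\deg h$, and suppose that $f,h$ have corank at most $k$. Let $R\ge1$ be a given integer that bounds all their monomials on $\{\x\in\R^n_{>0}:h(\x)=1\}$. Then a Turing machine can compute the infimum $\rho$ of $f$ on this set within $2^{-L}$, in time polynomial in $L$ and the bit length of the input.
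\end{thm}

\begin{proof}
It suffices to achieve an error $O(2^{-L})$. Drop the constant term of $f$. In the coordinates \eqref{T}, we minimize a linear function $\langle g,u\rangle$ on
\[
Y=\{u\in T:\langle c,u\rangle=1\}\subset(0,R]^N .
\]
After changing each $g_i$ by at most $2^{-L}/(NR)$, we may assume that all $g_i$ are nonzero and that the ratios $g_i/c_i$ with $c_i\ne0$ are distinct. Then, for each $\lambda\in\R$, at most one of the numbers $g_i+\lambda c_i$ vanishes.

Let $B$ be the matrix with rows $b_j$, and let $B_i$ be its columns. For a rational number $t$, consider the following conditions on $u\in(0,R]^N$:
\begin{equation}\label{approx}
|B\ln u|\le\theta,\qquad|\langle c,u\rangle-1|\le\theta,\qquad\langle g,u\rangle\le t+\theta.
\end{equation}
There is a computable integer $C$, of polynomial bit length, such that \eqref{approx} with $\theta\le1/C$ implies $\rho\le t+C\theta$. To see this, project $\ln u$ orthogonally onto $\ker B$ to obtain a point $v\in T$. Then rescale $\x$ so that $h=1$, which multiplies each $v_i$ by a power of $\langle c,v\rangle$ with exponent in $[-1,0]$. Both steps move the point by at most $\theta$ times a number of polynomial bit length.

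Put $\theta=2^{-L}/(3C)$. Let $\eta\le1$ be a power of $2$, of polynomial bit length, with $\eta\sum_i(|g_i|+c_i)\le\theta$.

Suppose that $t>\rho$. We show that \eqref{approx} has a solution in one of polynomially many families of bounded dimension. For $\mu>0$, the function $\langle g,u\rangle-\mu\sum\ln(u_i/R)$ attains its minimum on $Y$ at some point $v$, and $\langle g,v\rangle<t$ if $\mu$ is small. By Euler's identity, $\langle c,u\rangle$ has no critical point on $T$. So there are Lagrange multipliers $\lambda,\nu$ with $v_i(g_i+\lambda c_i)=\mu+\langle\nu,B_i\rangle$. Thus, for all $i$ but at most one, $v_i$ equals
\[
U_i(\lambda,\mu,\nu):=\frac{\mu+\langle\nu,B_i\rangle}{g_i+\lambda c_i}.
\]
Let $I=\{i:v_i<\eta\}$. By Carath\'eodory's theorem,
\[
\sum_{i\in I}\ln(\eta/v_i)B_i=\sum_{i\in I}\xi_iB_i,
\]
where $\xi_i\ge0$ and at most $k$ of the $\xi_i$ are nonzero. Put $u_i=\eta e^{-\xi_i}$ for $i\in I$, and $u_i=v_i$ otherwise. Then $B\ln u=0$ and $|u-v|\le\eta$, so $u$ satisfies \eqref{approx}. Moreover, for some set $S$ of at most $k+1$ indices,
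\begin{equation}\label{family}
u_i=\max\{U_i(\lambda,\mu,\nu),\eta\}\le R\quad(i\notin S),\qquad u_i=Re^{-z_i},\ z_i\ge0\quad(i\in S).
\end{equation}

For each $S$, the family \eqref{family} has at most $2k+3$ parameters. We approximate the left sides of \eqref{approx} within $\theta$ on this family. Replace $\ln$ by a Taylor polynomial on each interval $[2^j,2^{j+1}]$ that meets $[\eta,R]$. Replace $e^{-z}$ by $0$ for $z>Z$ and by a Taylor polynomial for $0\le z\le Z$. The threshold $Z$, the degrees, and the bit lengths of the rounded coefficients can all be taken polynomial.

The case distinctions are given by polynomially many hyperplanes in the parameter space, so the arrangement has polynomially many faces. On each face the approximations are rational functions of polynomial degree and bit length. By Proposition \ref{QE}, we can test in polynomial time whether the approximate conditions hold, with $2\theta$ in place of $\theta$, for some $S$ and some parameters.

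The test succeeds if $t>\rho$. If it succeeds, then \eqref{approx} is solvable with $3\theta$ in place of $\theta$, and so $\rho\le t+2^{-L}$. Since $|\rho|\le R\sum|g_i|$, bisection on $t$ completes the proof.
\end{proof}

\begin{cor}\label{ballbits}
Fix $m$. If $\Omega(f)$ has at most $m$ elements, then a Turing machine can compute $f_{*,M}$ within $2^{-L}$ in time polynomial in $n$, $\log d$, $L$ and the bit lengths of $M$ and of the coefficients.
\end{cor}

\begin{proof}
Add a variable $x_0$, take $h=(x_0^{2d}+\dots+x_n^{2d})/M$ and $R=\lceil M\rceil$, and treat signs as in Corollary \ref{ball}.
\end{proof}

Theorem \ref{bits} also gives exact answers for most inputs. Results of this type were known for univariate tetranomials \cite{BHPR} and for $n+2$ terms \cite{DEPR}.

\begin{cor}
Fix $k$. There is a polynomial-time Turing machine which, given $f\in\Z[\x]$ of corank at most $k$, either decides correctly whether $f$ has a zero in $\R^n_{>0}$ or gives no answer. For any choice of $m$ monomials and their signs, it gives no answer for at most a fraction $m/H$ of the coefficient vectors with absolute values in $\{1,\dots,H\}$.
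\end{cor}

\begin{proof}
Homogenize $f$, which does not increase the corank. Write $f=f_+-f_-$ according to the signs of the coefficients. We may assume that both parts are nonzero. Put $h=f_++f_-$ and $\rho_\pm=\inf(\pm f/h)$, and let $H_f$ be the largest coefficient of $h$. By Theorem \ref{bits} with $R=1$, we can certify the signs of $\rho_+$ and $\rho_-$ whenever both have absolute value at least $1/(8H_f)$. In that case $f$ has a positive zero if and only if both are negative.

We have $\rho_+=(\gamma-1)/(\gamma+1)$, where $\gamma=\inf f_+/f_-$. So $|\rho_+|<1/(8H_f)$ implies that $\gamma$ and $1/\gamma$ are at most $1+2/(7H_f)$. Adding the same positive integer to all coefficients of $f_+$ does not decrease $H_f$, and it multiplies $\gamma$ by at least $1+1/H_f>(1+2/(7H_f))^2$. Hence each line in this direction contains at most one coefficient vector with $|\rho_+|<1/(8H_f)$. If $f_+$ has $m_+$ terms, then $m_+H^{m-1}$ such lines cover $\{1,\dots,H\}^m$. The same argument applies to $\rho_-$ and $f_-$.
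\end{proof}

\section{Proof of Theorems \ref{main} and \ref{systems}}\label{proofs}

In this section a \emph{constant} may depend only on the fixed parameters: $k$, $s$, or the dimension $r$ below.

\subsection*{Small numbers and generic points}

Call a first-order formula \emph{tame} if, for a constant $c$, it has at most $c$ blocks of quantifiers and at most $\sigma^c$ variables and atoms, and its polynomials have degree at most $2^{\sigma^c}$ and integer coefficients of at most $2^{\sigma^c}$ bits. The next lemma is a familiar device in real complexity theory; see \cite{Koi}.

\begin{lemma}\label{small}
There is a constant $C$, depending only on $c$, such that the following holds with $q=\sigma^C$.
\begin{enumerate}
\item If a tame formula $\Psi(\eta)$ holds for all sufficiently small $\eta>0$, then it holds for $0<\eta\le2^{-2^q}$.
\item If a tame formula defines a set $Z\subset\R^l$ with empty interior, then the point $(2^{-2^q},2^{-2^{2q}},\dots,2^{-2^{lq}})$ is not in $Z$.
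\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition \ref{QE}, we may assume that the formula is quantifier-free, and that its polynomials are nonzero, with degrees less than $2^q$ and coefficients less than $2^{2^{q-1}}$ in absolute value. By Cauchy's bound, a nonzero univariate integer polynomial with such coefficients has no root in $(0,2^{-2^q}]$. This proves (1).

For (2), substitute $z^{2^{(i-1)q}}$ for the $i$th variable. Each polynomial becomes univariate and keeps its coefficients, so none of them vanishes at the given point. If the point were in $Z$, a neighbourhood of it would be in $Z$ too.
\end{proof}

These numbers are computed by polynomially many squarings. Below, the instruction ``choose $\eta$ small so that $\Psi$ holds'' means the following: $\Psi$ is a tame formula in the data and the numbers chosen earlier, it holds for all sufficiently small $\eta>0$, and the algorithm sets $\eta=2^{-2^q}$. The algorithm needs only the constant $C$. It never writes down or evaluates $\Psi$.

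Every such $\Psi$ will have a constant number of quantifier blocks, and will involve only the given rational functions and their derivatives of bounded order. It is therefore tame once denominators are cleared. Each choice replaces $\sigma$ by a polynomial in $\sigma$, and only a constant number of choices are made in succession.

\subsection*{A search on an interval}

The next lemma combines binary search with Newton's method, as in \cite{Ye,RY,Sag}. Here there are several functions, and we cannot tell which value belongs to which. For $t\in[a,b]$ put $\dist(t)=\min\{t-a,b-t\}$.

\begin{lemma}\label{search}
Let $V\ge16$ be an integer, let $0<b-a\le2^V$, and let $\psi_1,\dots,\psi_\ell$ be $C^2$ functions on $[a,b]$ with
\[
\psi_j'(t)\ge2^{-V},\qquad\left|\frac{\psi_j''(t)}{\psi_j'(t)}\right|\le\frac{V}{\dist(t)}\qquad(a<t<b).
\]
Suppose that an oracle, given $t\in[a,b]$, returns the $\ell$ values $\psi_j(t)$ and the $\ell$ Newton iterates $t-\psi_j(t)/\psi_j'(t)$, in any order and with errors at most $2^{-10V}$. Then with $(\ell+\log V)^{O(1)}$ operations and calls one can compute a list that comes within $2^{-V}$ of every zero $\zeta$ of any $\psi_j$ with $\dist(\zeta)\ge2^{-V}$.
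\end{lemma}

\begin{proof}
Let $\psi_{(i)}(t)$ be the $i$th smallest of the values $\psi_j(t)$. The function $\psi_{(i)}(t)-2^{-V}t$ is nondecreasing, and $\zeta$ is the only zero of some $\psi_{(i)}$. We run the following procedure for every $i$, and abandon a run if it fails.

Put $\tau=2^{-9V}$. Label a point $t$ \emph{left} if the $i$th smallest value returned at $t$ is negative, and \emph{right} otherwise. Points below $a$ are labelled left, and points above $b$ right. The label gives the true position of $t$ relative to $\zeta$ whenever $|t-\zeta|>\tau$.

By symmetry, assume that the midpoint of $[a,b]$ is labelled right. Then $b-\zeta\ge\zeta-a-2\tau$. The point $a+2^{-V-1}$ is labelled left, and $a+2^{V+1}$ right. A binary search on the exponent, with $O(\log V)$ calls, finds an integer $p$ such that $a+2^p$ is labelled left and $a+2^{p+1}$ right. Then $\dist(\zeta)\ge2^p-3\tau\ge\frac34\,2^p$.

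Put $\lambda=2^p/(32V)$, so that $2^{-2V}\le\lambda\le2^V$. On $[\zeta-\lambda,\zeta+\lambda]$ we have $\dist\ge2^{p-1}$, and hence
\begin{equation}\label{basin}
|\psi_j''/\psi_j'|\le1/(16\lambda).
\end{equation}
After $O(\log V)$ bisections of $[a+2^p,a+2^{p+1}]$, we have a point $t$ with $|t-\zeta|\le\lambda/2$.

Now suppose that $|t-\zeta|\le\beta$, where $2^{-V}<\beta\le\lambda/2$. Put $\beta'=\beta^2/\lambda$, so that $\beta'>2^{-3V}$. If $\psi_j(\zeta)=0$, then $\psi_j(t)=\psi_j'(\xi)(t-\zeta)$ for some $\xi$ between $t$ and $\zeta$. By \eqref{basin},
\[
\left|t-\frac{\psi_j(t)}{\psi_j'(t)}-\zeta\right|
=|t-\zeta|\left|1-\frac{\psi_j'(\xi)}{\psi_j'(t)}\right|
\le\beta\big(e^{\beta/(16\lambda)}-1\big)\le\frac{\beta'}8 .
\]
So one of the returned iterates $t'$ is within $\beta'/4$ of $\zeta$. For this iterate, $t'-\beta'/2$ is labelled left and $t'+\beta'/2$ right. Conversely, any iterate that passes this test is within $\beta'/2+\tau\le\beta'$ of $\zeta$. We keep one such iterate and repeat. Each round takes at most $2\ell+1$ calls and squares $\beta/\lambda$. After $O(\log V)$ rounds, $\beta\le2^{-V}$.
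\end{proof}

\subsection*{Inverting a map}

Fix $r\ge1$, and let $y=(y_1,\dots,y_r)$. We consider two kinds of rational functions.
\begin{itemize}
\item A \emph{short} function is a quotient of two polynomials of degree at most $\sigma$.
\item A \emph{long} function is a product $\prod p_i^{e_i}$ of at most $\sigma$ factors, where the $p_i$ are nonzero polynomials of degree at most $\sigma$, and the $e_i$ are integers with $|e_i|\le2^\sigma$.
\end{itemize}
All coefficients are rational, of size at most $\sigma$. We keep these names when $\sigma$ is replaced by a polynomial in $\sigma$. Functions of either kind, and their first derivatives, can be evaluated with $\sigma^{O(1)}$ operations.

Let $F=(F_1,\dots,F_r)$ have short or long components. Let $P$ be the product of the denominators of its short components and the factors $p_i$ of its long ones. A point $y\in\R^r$ is \emph{regular} for $F$ if $P(y)\ne0$ and $\det F'(y)\ne0$. It is \emph{$\eps$-regular} if
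\[
|y|\le1/\eps,\qquad|P(y)|\ge\eps,\qquad|\det F'(y)|\ge\eps.
\]
The $\eps$-regular points form a compact set. Conversely, all points of a compact set of regular points are $\eps$-regular for small $\eps$. The inverse function theorem and compactness give the following.
\begin{itemize}
\item[(IF)] Let $K$ be a compact set of regular points, and let $\xi>0$. If $\eta>0$ is small enough, then for all $y\in K$ and all $c$ with $|c-F(y)|\le\eta$, the equation $F=c$ has a solution within $\xi$ of $y$.
\end{itemize}

\begin{proposition}\label{invert}
Let $F$ and $\eps\in(0,1)$ have size at most $\sigma$, and let $c\in\R^r$ be arbitrary. With $\sigma^{O(1)}$ operations one can compute points $\tilde y^1,\dots,\tilde y^\ell$ with the following property. There are distinct regular solutions $y^1,\dots,y^\ell$ of $F=c$, among them all the $\eps$-regular ones, such that $|\tilde y^i-y^i|\le\eps$.
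\end{proposition}

We call this \emph{inverting $F$ at $c$ with accuracy $\eps$}. It is essential that the cost does not depend on $c$, because the recursion takes place at Newton iterates, which we cannot round. Accordingly, none of the small numbers in the proof depends on $c$.

\begin{proof}
\emph{Step 1: a list with superfluous points suffices.} Suppose that, for every accuracy $\xi$, we can compute a list that comes within $\xi$ of each $\xi$-regular solution. Choose successively $\xi_1\le\eps$, $\xi_2$ and $\xi_3\le\xi_1$ small so that:
\begin{enumerate}
\item distinct $\eps/3$-regular points with the same image are more than $4\xi_1$ apart;
\item for every $c$, each $\eps/2$-regular point $\tilde y$ with $|F(\tilde y)-c|\le\xi_2$ is within $\xi_1$ of an $\eps/3$-regular solution of $F=c$;
\item if $y$ is $\eps$-regular and $|\tilde y-y|\le\xi_3$, then $\tilde y$ is $\eps/2$-regular and $|F(\tilde y)-F(y)|\le\xi_2$.
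\end{enumerate}
Compute the list for $\xi=\xi_3$, and keep the points that satisfy the hypothesis of (2). By (1), two of them belong to the same solution if and only if they are at most $2\xi_1$ apart. Keep one point for each solution. By (3) and (1), no $\eps$-regular solution is lost.

We construct such a list by induction on the number of long components. If there are none, apply Proposition \ref{renegar} to the finite set of regular solutions. Otherwise write $F=(G,E)$, where $E=F_r$ is long, and $c=(c',c_r)$. By induction, the proposition holds for $(G,h)$ whenever $h$ is short.

Let $z$ be an $\eps$-regular solution of $F=c$. We must list a point within $\eps$ of $z$. We make three guesses that depend on $z$, and the algorithm tries all possibilities for them.

\emph{Step 2: differentiation along the fibres of $G$.} Put $\omega_i=P^2\nabla F_i$ if $F_i$ is short, and $\omega_i=P^2\nabla F_i/F_i$ if $F_i$ is long. These are vectors of polynomials of degree $\sigma^{O(1)}$. Define a polynomial vector field $X$ and a polynomial $J$ by
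\[
\langle X,v\rangle=\det(\omega_1,\dots,\omega_{r-1},v),\qquad J=\langle X,\omega_r\rangle .
\]
At a regular point of $F$ we have $PJ\ne0$, and so some $Q_i:=PJX_i$ does not vanish. For each nonzero polynomial $Q_i$, put
\[
W_i=Q_i^2\big/(1+y_1^2+\dots+y_r^2)^{1+\deg Q_i}.
\]
This function is continuous on $\R^r$ and tends to $0$ at infinity. Choose $\eta\le1/2$ small so that some $W_i$ exceeds $2\eta$ at each $\eps$-regular point of $F$.

We guess an index with $W_i(z)>2\eta$, say $i=1$. Put $W=W_1$ and
\[
O=\{Q_1\ne0\},\qquad K=\{W\ge\eta\},\qquad D=X_1^{-1}\sum_iX_i\,\partial/\partial y_i .
\]
Then $K$ is a compact subset of $O$. On $O$ we have $DG=0$ and $Dy_1=1$, and $\det(G,h)'$ is $Dh$ times a nowhere vanishing function. So $(G,y_1)$ is a local diffeomorphism on $O$. The fibres of $G$ in $O$ are smooth curves with local parameter $y_1$, and $D$ is the derivative with respect to this parameter.

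The function $g=DE/E=J/(P^2X_1)$ is short and has no zero in $O$. Choose $\kappa\le1/2$ small so that
\begin{equation}\label{kappa}
|y|\le1/\kappa,\qquad\kappa\le|DE(y)|\le1/\kappa\qquad(y\in K).
\end{equation}
Put
\[
\chi=\kappa^{-2}D^2\ln|DE|=\kappa^{-2}D(g+Dg/g).
\]
This is a short function whose denominator is a power of $Q_1$. Since $r$ is fixed, the coefficients of $W$ and $\chi$ can be computed with $\sigma^{O(1)}$ operations.

\emph{Step 3: the choice of a level.} Call $\theta$ \emph{critical for $c'$} if there are $h\in\{W,\chi\}$ and $y\in K$ with $G(y)=c'$, $h(y)=\theta$ and $Dh(y)=0$. By the semialgebraic Sard theorem, each $c'\in\R^{r-1}$ has finitely many critical numbers. So the tuples $(\theta_1,\dots,\theta_r)$ whose entries are all critical for one and the same $c'$ form a semialgebraic set of dimension at most $r-1$. By Lemma \ref{small}(2), after an affine change of coordinates, we compute a tuple in $(\eta,2\eta)^r$ outside this set.

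Choose $\eps_1$ small so that, for every $c'\in\R^{r-1}$, some $\theta\in\{\theta_1,\dots,\theta_r\}$ has the following property:
\begin{itemize}
\item[$(*)$] for $h\in\{W,\chi\}$, every $y\in K$ with $G(y)=c'$ and $|h(y)-\theta|\le\eps_1$ is $\eps_1$-regular for $(G,h)$.
\end{itemize}
To see that this is possible, suppose it fails along a sequence $\eps_1\to0$. For each term of the sequence we have $r$ offending points of $K$, one for each $\theta_i$, lying in a common fibre of $G$. Pass to a subsequence along which these points converge and the corresponding functions $h$ do not change. The limits lie in a common fibre and are not regular. So all the $\theta_i$ are critical for the same $c'$, a contradiction.

We guess a $\theta$ that satisfies $(*)$ for the given $c'$.

\emph{Step 4: cutting the curve.} By (IF), we can choose $\delta=2^{-V}$ small so that $\delta\le\min\{\eps/2,\eps_1,\kappa^4,2^{-16}\}$ and the following holds. Whenever $y\in K$ and $|t-y_1|\le3\delta$, the map $(G,y_1)$ takes the value $(G(y),t)$ at a $\delta$-regular point within $\eps/2$ of $y$.

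It now suffices to find a number $t$ within $3\delta$ of $\zeta:=z_1$. Indeed, inverting $(G,y_1)$ at $(c',t)$ with accuracy $\delta$ then gives a point within $\eps$ of $z$.

Let $\mathcal C$ be the set of first coordinates of the points $y\in K$ with $G(y)=c'$ at which $W=\theta$ or $\chi=\theta$. Invert $(G,W)$ and $(G,\chi)$ at $(c',\theta)$ with accuracy $\delta$. Let $\tilde{\mathcal C}$ consist of the first coordinates of the results, together with $\pm1/\kappa$. By $(*)$, every element of $\mathcal C$ is within $\delta$ of $\tilde{\mathcal C}$.

We try all elements of $\tilde{\mathcal C}$ as values of $t$. If none of them is within $3\delta$ of $\zeta$, we guess the consecutive elements $t^-<\zeta<t^+$, and put $a=t^-+2\delta$, $b=t^+-2\delta$. Then $a+\delta<\zeta<b-\delta$. The interval $[a,b]$ lies in $[-1/\kappa,1/\kappa]$, and its distance from $\mathcal C$ is at least $\delta$.

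\emph{Step 5: the branches.} The set
\[
\Gamma=\{y\in K:G(y)=c',\ W(y)\ge\theta,\ a\le y_1\le b\}
\]
is compact and contains $z$. It has no point with $W=\theta$ or $\chi=\theta$. Hence $y_1:\Gamma\to[a,b]$ is a proper local homeomorphism, and $\Gamma$ is the disjoint union of finitely many smooth arcs $\gamma_1,\dots,\gamma_\ell$, each parametrized by $y_1=t\in[a,b]$.

Put $\psi_j=\pm(E\circ\gamma_j-c_r)$, with the sign that makes $\psi_j$ increasing. Then $\zeta$ is a zero of some $\psi_j$, and $\kappa\le\psi_j'\le1/\kappa$ by \eqref{kappa}. Consider
\[
\varphi(t)=\ln\psi_j'(t)-\tfrac12\kappa^2\theta t^2 .
\]
Its second derivative is $\kappa^2(\chi\circ\gamma_j-\theta)$, which does not vanish. So $\varphi$ is convex or concave. Also $|\varphi|\le\ln(1/\kappa)+\frac12$. Comparing $\varphi'(t)$ with the slopes of the chords from $t$ to $a$ and to $b$, we get $|\varphi'(t)|\le(2\ln(1/\kappa)+1)/\dist(t)$. Since $\kappa^2\theta|t|\le\kappa\le1/\dist(t)$, it follows that
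\[
\left|\frac{\psi_j''(t)}{\psi_j'(t)}\right|\le\frac{2\ln(1/\kappa)+2}{\dist(t)}\le\frac V{\dist(t)} .
\]
Moreover $\psi_j'\ge2^{-V}$ and $b-a\le2/\kappa\le2^V$. So Lemma \ref{search} gives a number within $\delta$ of $\zeta$, once we supply its oracle.

\emph{Step 6: the oracle.} By (IF), we can choose $\eps_2<\min\{\eps_1,\theta-\eta\}$ small so that the following holds. Each $\eps_1$-regular point $y$ of $(G,W)$ with $|W(y)-\theta|\le\eps_2$ is within $\delta/2$ of a point where $(G,W)=(G(y),\theta)$. Since $[a,b]$ has distance at least $\delta$ from $\mathcal C$, property $(*)$ gives
\begin{equation}\label{margin}
G(y)=c',\quad a\le y_1\le b\quad\Longrightarrow\quad|W(y)-\theta|>\eps_2 .
\end{equation}
Next choose $\eps_3$ small so that:
\begin{itemize}
\item all points of $K$ are $\eps_3$-regular for $(G,y_1)$;
\item $|W(y)-W(\tilde y)|\le\eps_2$ whenever $|y-\tilde y|\le\eps_3$;
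\item if $y\in K$, $|y-\tilde y|\le\eps_3$ and $v\in E(K)$, then each of the functions $\sgn(DE)(E-v)$ and $(E-v)/DE$ is defined at $\tilde y$, and its values at $y$ and $\tilde y$ differ by at most $\delta^{10}$.
\end{itemize}
This is possible by compactness and uniform continuity.

Given $t\in[a,b]$, invert $(G,y_1)$ at $(c',t)$ with accuracy $\eps_3$, and keep the points $\tilde y$ with $W(\tilde y)>\theta$. By \eqref{margin}, what remains is exactly one approximation of each $\gamma_j(t)$. Evaluating the two functions above at these points, with $v=c_r=E(z)$, provides the oracle.

\emph{Step 7: the cost.} We made a constant number of successive choices by Lemma \ref{small}, and none of them involved $c$. So all the maps and accuracies in the recursive calls have size $\sigma^{O(1)}$, and each call costs $\sigma^{O(1)}$ operations. In particular its output has polynomial length, which bounds $\ell$ and the cardinality of $\tilde{\mathcal C}$. Also $\log V=\sigma^{O(1)}$.

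Thus there are polynomially many combinations of guesses, and a correct one costs polynomially many operations. We abandon any run that exceeds this bound or meets an undefined instruction. The union of the outputs is the list required in Step 1.
\end{proof}

\subsection*{Proof of Theorem \ref{systems}}

In the coordinates \eqref{T}, the system consists of $n$ affine equations in $u$. If their linear parts, or the exponents $\alpha_i$, have rank less than $n$, then there is no nondegenerate solution.

Otherwise $\x\mapsto u$ is a diffeomorphism onto $T$, and Gaussian elimination parametrizes the solutions of the affine equations as $u_i=p_i(y)$, with $y\in\R^r$ and $r=N-n\le k$. We may assume that no $p_i$ is identically zero. Nondegenerate solutions correspond to transversal intersections of this affine space with $T$. These in turn correspond to the regular solutions of
\begin{equation}\label{gale}
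\prod_ip_i(y)^{b_{ji}}=1,\qquad j=1,\dots,r,
\end{equation}
at which all the $p_i$ are positive. This is the Gale duality of \cite{BS}. If $r=0$, there is only one point $u$ to examine.

There are finitely many regular solutions of \eqref{gale}. Choose $\eps'$ small so that all of them are $\eps'$-regular, and no $p_i$ vanishes within $\eps'$ of any of them. Proposition \ref{invert} then gives the exact count.

To recover $\x$, compute an integer $e\ge1$ and vectors $v_i\in\Z^N$ with $x_i^e=u^{v_i}$. Choose $\xi\le\eps/2$ small so that every number within $\xi$ of a coordinate of a nondegenerate positive solution exceeds $\xi$ and is $\xi$-regular for the long function $z\mapsto z^e$. Make $\eps'$ smaller, so that the computed points $\tilde u$ satisfy $|(\tilde u^{v_i})^{1/e}-x_i|\le\xi$. Finally, invert $z\mapsto z^e$ at $\tilde u^{v_i}$ with accuracy $\xi$, and take the positive output. \qed

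\subsection*{Proof of Theorem \ref{main}}

Split each constraint $f_j\ge0$ into the cases $f_j=0$ and $f_j>0$. Replace $f_j>0$ by $f_j-x'=0$, with a new positive variable $x'$. This does not change the corank. So we may assume that all constraints are equations, and that the corank is $k$. In the coordinates \eqref{T},
\[
\rho=\inf_SA_0,\qquad S=\{u\in T:A_1(u)=\dots=A_s(u)=0\},
\]
where the $A_j(u)=A_{j0}+\sum_iA_{ji}u_i$ are affine functions.

The set $A_0(S)$ is semialgebraic. So we can choose $1/R<1$ small so that $|\rho|<R$ if $\rho$ is finite, and $-3R\in A_0(S)$ if $\rho=-\infty$. Put $\rho'=\max\{\rho,-3R\}$. If $S\ne\emptyset$, then $\inf_S|A_0+3R|=\rho'+3R$.

\emph{Step 1: a penalty function.} For $\mu_1,\mu_2>0$ and $a,w\in[1,2]^N$, put
\[
\Phi(u)=\frac{(A_0(u)+3R)^2}{2\mu_1}+\sum_{j=1}^s\frac{A_j(u)^2}{2\mu_2}+\sum_{i=1}^N(a_iu_i-w_i\ln u_i).
\]
Each term of the last sum is positive. It tends to infinity as $u_i\to0$ or $u_i\to\infty$, uniformly in $a,w$. So $\Phi$ attains its minimum on $T$.

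For $\lambda=(\lambda_0,\dots,\lambda_s)$ and $\nu\in\R^k$, put
\[
q_i(\lambda)=a_i+\sum_{j=0}^s\lambda_jA_{ji},\qquad p_i(\nu)=w_i+\sum_{j=1}^k\nu_jb_{ji}.
\]
Also put $\Lambda(u)=\big((A_0(u)+3R)/\mu_1,\,A_1(u)/\mu_2,\dots,A_s(u)/\mu_2\big)$. A point $u>0$ is a critical point of $\Phi|_T$ if and only if, for some $\lambda$ and $\nu$,
\begin{equation}\label{crit}
u_iq_i(\lambda)=p_i(\nu)\quad(i\le N),\qquad\lambda=\Lambda(u),\qquad u^{b_j}=1\quad(j\le k).
\end{equation}
These equations contain no logarithm.

Let $\Psi(\mu_1,\kappa)$ be the following tame statement: if $S\ne\emptyset$, then for all $\mu_2>0$ and all $a,w\in[1,2]^N$, the system \eqref{crit} has a solution with
\begin{equation}\label{good}
u\in[\kappa,1/\kappa]^N,\qquad A_j(u)^2\le\mu_2/\kappa\quad(1\le j\le s),\qquad A_0(u)\le\rho'+\eps/2 .
\end{equation}
We claim that, for every sufficiently small $\mu_1$, it holds for all sufficiently small $\kappa>0$.

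Indeed, fix $u^*\in S$ with $|A_0(u^*)+3R|\le\rho'+3R+\eps/4$. Let $\beta$ be the maximum over $a,w$ of the last sum in $\Phi(u^*)$. A minimizer $u$ of $\Phi|_T$ satisfies
\[
\Phi(u)\le\frac{(\rho'+3R+\eps/4)^2}{2\mu_1}+\beta ,
\]
and all terms of $\Phi(u)$ are nonnegative. For small $\mu_1$ this gives the last inequality of \eqref{good}. The right side does not depend on $\mu_2,a,w$, which gives the other two conditions for small $\kappa$. This proves the claim.

Choose $\mu_1$ small so that $\Psi(\mu_1,\kappa)$ holds for some $\kappa>0$. Then choose $\kappa$ small so that it holds.

Call $\tilde u\in[\kappa/2,2/\kappa]^N$ \emph{acceptable} if $|A_j(\tilde u)|\le\delta$ for $1\le j\le s$ and $|\tilde u^{b_j}-1|\le\delta$ for $1\le j\le k$. By compactness, we can choose $\delta$ small so that, for each acceptable $\tilde u$, there is $u\in S$ with $|A_0(u)-A_0(\tilde u)|\le\eps$. In particular, no point is acceptable if $S=\emptyset$. Put $\mu_2=\kappa\delta^2/4$.

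\emph{Step 2: reduction to fixed dimension.} Consider the map
\[
\Pi:T\times\R^k\times\R^N\to\R^{2N},\qquad(u,\nu,a)\mapsto(a,w),
\]
where $w_i=u_iq_i(\Lambda(u))-\sum_j\nu_jb_{ji}$. Its source has dimension $2N$. Its fibre over $(a,w)$ corresponds to the solutions of \eqref{crit} with $u>0$. The kernel of its differential corresponds to the kernel of the Jacobian of \eqref{crit} with respect to $(u,\lambda,\nu)$.

The critical values of $\Pi$ form a semialgebraic set of dimension less than $2N$. So does the image of each hypersurface $q_i(\Lambda(u))=0$. By Lemma \ref{small}(2), we compute $(a,w)\in[1,2]^{2N}$ outside all these sets. Every solution of \eqref{crit} with $u>0$ is then nondegenerate and has $q_i\ne0$ for all $i$. Consequently it also has $p_i\ne0$.

We may therefore eliminate $u$. Put $y=(\lambda,\nu)\in\R^{s+1+k}$ and $u_i(y)=p_i(\nu)/q_i(\lambda)$. Every solution of \eqref{crit} with $u>0$ gives a regular solution of
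\begin{equation}\label{reduced}
\lambda-\Lambda(u(y))=0,\qquad\prod_ip_i(\nu)^{b_{ji}}q_i(\lambda)^{-b_{ji}}=1\quad(j\le k).
\end{equation}
The left sides are $s+1$ short functions and $k$ long functions, in a constant number of variables.

\emph{Step 3: conclusion.} The system \eqref{reduced} has finitely many regular solutions $y$. Choose $\eps'$ small so that all of them are $\eps'$-regular, and so that the following holds. If $u(y)$ satisfies \eqref{good} and $|\tilde y-y|\le\eps'$, then $u(\tilde y)$ is defined and acceptable, and $A_0(u(\tilde y))\le\rho'+\eps$.

Apply Proposition \ref{invert} to \eqref{reduced} with accuracy $\eps'$, and keep the outputs $\tilde y$ for which $u(\tilde y)$ is defined and acceptable. None is kept if and only if $S=\emptyset$. Otherwise let $\tilde\rho$ be the least of the values $A_0(u(\tilde y))$.

If $\rho$ is finite, then $|\tilde\rho-\rho|\le\eps$, and so $\tilde\rho>-2R$. If $\rho=-\infty$, then $\tilde\rho\le-3R+\eps<-2R$. Thus we can tell the three cases apart, and approximate $\rho$ when it is finite.

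Finally, choose $\eps''$ small so that either $\rho=t$ or $|\rho-t|>2\eps''$. Running the algorithm with $\eps''$ in place of $\eps$ gives the sign of $\rho-t$. \qed

\end{document}
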